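\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\begin{document}

\title{The Fewest Shortcuts That Synchronize a Ring Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how many shortcuts a large ring lattice needs to bring its
Laplacian eigenratio below a synchronization threshold $\beta$, when
all edges have unit weight and the shortcuts may be placed at will.
For every $\beta\ge5$ and every lattice range $k$, we prove that at
least $A\beta^{-3/4}$ shortcuts per node are needed, with an explicit
constant $A\simeq3.193$. As $\beta\to\infty$ this bound is attained,
constant included, if and only if $k\sim B\beta^{1/4}$, with
$B\simeq0.893$. Designs that attain it must gather one end of almost
every shortcut into tight bunches. With arbitrary positive weights and
free wiring inside small modules, the minimum falls to $4/\beta$ to
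leading order.
\end{abstract}

\maketitle

A ring of locally coupled oscillators becomes harder to synchronize as
it grows. The small-world construction of Watts and Strogatz~\cite{WS}
suggests a remedy, namely long-range shortcuts, and Barahona and
Pecora~\cite{BP} made this quantitative. For identical oscillators
whose master stability function~\cite{PC} has a single negative well,
they reduced the existence of a linearly stable synchronous state to
\begin{equation}
\theta_{\max}/\theta_1<\beta. \label{eq:sync}
\end{equation}
Here $\theta_1$ and $\theta_{\max}$ are the second smallest and the
largest eigenvalues of the graph Laplacian, and $\beta$ does not depend
on the graph ($\beta\simeq37.85$ for their R\"ossler system). They
estimated how many \textit{random} shortcuts a ring of range $k$ needs
to satisfy~(\ref{eq:sync}), and found numerically that one range,
$k\simeq4$, is the most economical. This leaves open how many shortcuts
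are needed if they are chosen well, and which range is then the best.

Later work on synchronizability has emphasized
homogeneous~\cite{NMLH,DHM} and Ramanujan-like networks, with no
prescribed lattice; see~\cite{MTWZ} for recent eigenratio bounds. A
separate literature adds edges to a given graph to increase
$\theta_1$~\cite{GB,KMST}, and has recently reached constant-factor
bicriteria approximations~\cite{YB}. Closest to our question, P\'erez
and Shen~\cite{PS} showed that for a \textit{fixed} number of edges
added to a long cycle, two trees on evenly spaced nodes asymptotically
attain the interlacing bound on $\theta_1$. However,
condition~(\ref{eq:sync}) requires a number of shortcuts proportional
to the size of the ring, and it penalizes large degrees. We know of no
previous sharp result in this regime.

In this paper, we obtain the minimum number of shortcuts and the
optimal range, both with their exact leading constants as
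$\beta\to\infty$. The lower bound turns an arbitrary placement of
shortcuts into a closed orbit of a kicked planar flow, and uses a
Lyapunov function to limit the length of ring that one shortcut can
support. A construction with many small hubs meets the bound. We then
show how much more can be saved by changing the weights and the local
wiring.

Consider a $k$-cycle, i.e., a ring of $n$ nodes in which each node is
joined to the $k$ nearest nodes on either side. Add $ns$ new edges (the
shortcuts), and give all edges weight one. The Laplacian is
$G=G^0+G^s$, where $G^0$ belongs to the lattice and $G^s$ to the
shortcuts. Let $s_{\min}(\beta,k)$ be the lower limit, as
$n\to\infty$, of the least $s$ for which some placement
satisfies~(\ref{eq:sync}). Throughout, $n\to\infty$ is taken before
$\beta\to\infty$.

Let $\ell_*\simeq0.94775$ be the positive root of $\sin2\ell=\ell$, and
put $g_*=\tan\ell_*\simeq1.39175$. Define
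\begin{gather*}
c=\max_{g>0}\frac{\arctan g}{\sqrt g}=\frac{\ell_*}{\sqrt{g_*}}
\simeq0.80336,\\
\Gamma=1-\min_{t>0}\frac{\sin t}{t}\simeq1.21723,\\
A=\frac{(24\,\Gamma^3)^{1/4}}{c},\qquad
B=\Big(\frac{3}{2\Gamma g_*^2}\Big)^{1/4}.
\end{gather*}
Our main results are the following.

(i) \textit{For every $\beta\ge5$ and every $k\ge1$,}
\begin{equation}
s_{\min}(\beta,k)\ge A\,\beta^{-3/4}. \label{eq:main}
\end{equation}

(ii) \textit{Let $\beta\to\infty$ with $k=k(\beta)$. Then
$s_{\min}\sim A\beta^{-3/4}$ if and only if $k\sim B\beta^{1/4}$.}

(iii) \textit{In any family of networks that satisfy~(\ref{eq:sync})
with $s\sim A\beta^{-3/4}$, all but a vanishing fraction of the
shortcuts have an end in a bunch: for every fixed $\delta>0$, the
number of shortcut ends within $\delta/s$ ring steps of that end
diverges.}

For comparison, evenly spread ends would number about $4\delta$ in the
window of~(iii). For the R\"ossler value of $\beta$,
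Eq.~(\ref{eq:main}) says that no range and no placement can work with
fewer than $0.209$ shortcuts per node.

We start with the spectrum of the lattice. Put $K=2k+1$ and
$D=\sum_{j=1}^k j^2=K(K^2-1)/24$. The eigenvalues of $G^0$ are the
values of
\begin{equation}
\theta^0(\xi)=\sum_{j=1}^k4\sin^2\frac{j\xi}{2}
=K-\frac{\sin(K\xi/2)}{\sin(\xi/2)} \label{eq:symbol}
\end{equation}
at the multiples of $2\pi/n$ in $(-\pi,\pi]$. Since
$0<1/\sin t-1/t<1$ on $(0,\pi/2]$,
\begin{equation}
\Gamma K<\max_\xi\theta^0(\xi)\le\Gamma K+1. \label{eq:top}
\end{equation}
Since $|\sin jt|\le j|\sin t|$, we also have
\begin{equation}
G\preceq M\equiv DR+G^s, \label{eq:M}
\end{equation}
where $R$ is the Laplacian of the nearest-neighbor ring.

If $k$ and $s$ are bounded, so is $\theta_1\le{\rm tr}\,G/(n-1)$. As
$\theta_{\max}$ is at least the largest degree, (\ref{eq:sync}) then
forces bounded degrees. Uniformly random shortcuts therefore fail at
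every fixed $s$ once $n$ is large. Ranges that diverge with $n$, with
$k=o(n)$, do not help either: the longest Fourier mode gives
$\theta_1\le4s+o(k)$, so $s$ must diverge. For fixed $k$, interlacing
gives $\theta_1\le\pi^2Ds^2+o(1)$, and cutting the ring into long arcs
gives $\theta_1\le2s+o(1)$. These two standard bounds already produce
the exponent $3/4$, but with $\sqrt{2\pi}$ in place of $c$, which loses
a factor greater than three.

To prove~(i), fix $\beta\ge5$ and $k$, and take networks that
satisfy~(\ref{eq:sync}) with $n\to\infty$ and $s$ bounded. Put
$\theta=\Gamma K/\beta$. By (\ref{eq:top}) and (\ref{eq:M}),
$\liminf\theta_1(M)>\theta$. Define $\omega\in(0,\pi/2)$ and $g$ by
\begin{equation}
\theta=2D(1-\cos\omega),\qquad g=\frac1{D\sin\omega}. \label{eq:g}
\end{equation}
This is possible because
\begin{equation}
\tau\equiv\sin^2\frac\omega2=\frac{6\Gamma}{\beta(K^2-1)}
<\frac2{K^2}<\frac14 . \label{eq:tau}
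\end{equation}
The quadratic form $Q$ of $(M-\theta)/(D\sin\omega)$ is a sum over
edges. Each shortcut contributes $g(f_i-f_j)^2$, and each ring edge
contributes
\begin{equation}
q_\omega(f_i,f_j)=\frac{(f_i^2+f_j^2)\cos\omega-2f_if_j}{\sin\omega}.
\label{eq:q}
\end{equation}
For $\ell<\pi$, $q_\ell$ is the minimum of $\int_0^\ell(f'^2-f^2)$ with
prescribed end values. Thus the ring acts as a string of length
$n\omega$, and the shortcuts as springs of stiffness $g$. We shall show
that each spring supports a length of at most $c\sqrt g$:
\begin{equation}
\omega/s\le c\sqrt g\qquad\text{for large } n. \label{eq:key}
\end{equation}

The first step is to pass to the universal covering tree of the
weighted graph of $M$, as in Greenberg's form of the Alon--Boppana
theorem (see~\cite{HLW}). Let $\tilde M$ be the lifted Laplacian, and
let $\Delta$ bound its diagonal. Root the tree, and let $f$ be a
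finitely supported function on it. Multiply $f$ by $r^{-1/2}$ times the
indicator of $\{j\le{\rm depth}<j+r\}$, for each $j\in\mathbb Z$. The
squared norms of these pieces add up to $\|f\|^2$, and their energies
add up to at most $\langle f,\tilde Mf\rangle+\Delta\|f\|^2/r$. Each
slab splits into mutually nonadjacent subtrees of at most $\Delta^r$
nodes. Hence some function on one such subtree has Rayleigh quotient at
most that of $f$ plus $\Delta/r$.

Project this function to the finite graph by taking its $\ell^2$ norm
over each fiber. The norm is preserved and, by the triangle inequality,
the energy does not increase. The support has at most $\Delta^r$ nodes,
so subtracting the mean gives
\[
\tilde M\succeq(1-\Delta^r/n)\,\theta_1(M)-\Delta/r .
\]
Taking $r$ and then $n$ large, we find that the lift of $Q$ is bounded
below by a positive multiple of $\|f\|^2$.

We can therefore use the cavity recursion on the tree~\cite{AAT}. For
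adjacent nodes $i,j$, let $y_{ij}$ be the minimum, over $\ell^2$
functions with $f_i=1$, of the terms of $Q$ that belong to the edge
$ij$ and to the branch beyond $j$. This number is finite, and depends
only on the corresponding directed edge of the finite graph. Also
\[
m_i\equiv\sum_j y_{ij}=\min\{Q(f):f_i=1\}>0.
\]
With $Y=m_j-y_{ji}$, we obtain $y_{ij}$ by minimizing the edge term
plus $Yf_j^2$ over $f_j$. The coefficient of $f_j^2$ in this
minimization is positive, by the positivity of $Q$. For a ring edge,
this means $Y>-\cot\omega$, and the result is
\begin{equation}
\arctan y_{ij}=\arctan(m_j-y_{ji})-\omega. \label{eq:ring}
\end{equation}
For a shortcut, it means $g+Y>0$, and $y_{ij}=g(1-x)$ with
$x=g/(g+Y)$. Applying this in both directions gives numbers $x,z>0$
such that
\begin{equation}
\begin{aligned}
y_{ij}&=g(1-x), & m_i&=g(1-xz)/z,\\
y_{ji}&=g(1-z), & m_j&=g(1-xz)/x.
\end{aligned}\label{eq:short}
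\end{equation}
In particular $xz<1$. We label the ends so that $x\le z$, and hence
$x<1$.

The second step is to read these equations as a dynamical system. Along
the ring edge from $i$ to $i+1$, for $0\le t\le\omega$, put
\begin{align*}
a(t)&=\tan[\arctan(m_i-y_{i,i+1})-t],\\
b(t)&=\tan[\arctan y_{i,i+1}+t].
\end{align*}
By~(\ref{eq:ring}), both stay finite, and they end at $y_{i+1,i}$ and
$m_{i+1}-y_{i+1,i}$ respectively. The variables $m=a+b>0$ and $u=a-b$
obey
\begin{equation}
\dot m=-mu,\quad \dot u=-2S,\quad S\equiv1+\frac{m^2+u^2}4.
\label{eq:flow}
\end{equation}
At node $i$, $m$ is continuous and equals $m_i$, while $u$ jumps by
$2(m_i-y_{i,i-1}-y_{i,i+1})$. In other words, every shortcut $ij$ at
that node kicks $u$ by $2y_{ij}$. One turn around the ring is a closed
orbit of duration $n\omega$ with $2ns$ kicks.

The flow has a natural clock,
\[
F(m,u)=\arctan\frac{u+m}2+\arctan\frac{u-m}2 ,
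\]
which equals $\arctan a-\arctan b$ and so satisfies $\dot F=-2$.
Differentiation gives
\begin{gather}
2SF_u+muF_m=2,\qquad F_m=-\frac{mu}{2S}F_u, \label{eq:F1}\\
\frac1{F_u}=S-\frac{m^2u^2}{4S}=S-m^2+\frac{m^2(1+m^2/4)}S.
\label{eq:F2}
\end{gather}
Put $\alpha=g_*^2/4\simeq0.4842$ and
$\gamma=(3/4)^{3/4}/c\simeq1.0032$. We will use repeatedly that
$\alpha<1/2$. For $m,u>0$ we need three bounds:
\begin{align}
F&\le\gamma c\,u/\sqrt m, \label{eq:b1}\\
F&\le2\arctan(u/2)\le c\sqrt{2u}, \label{eq:b2}\\
F&\le V\equiv c\sqrt u\,(u/m)^\alpha. \label{eq:b3}
\end{align}
For~(\ref{eq:b1}), note that $u/\sqrt m$ decreases along the flow at
the rate $2(1+m^2/4)/\sqrt m\ge2/(\gamma c)$, and reaches zero after a
time $F/2$. For~(\ref{eq:b2}), note that $F$ is the integral of
$1/(1+t^2)$ over an interval of length $u$.

The sharp constant comes from~(\ref{eq:b3}). By (\ref{eq:b1}) and
(\ref{eq:b2}), $F/V\to0$ uniformly as $u/m\to0$ or $\infty$. Since also
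$F\le\min\{\pi,u\}$, the sets $\{F/V\ge\epsilon\}$ are compact in the
open quadrant. So $F/V$ attains its maximum at a critical point, where
\begin{equation}
uF_u=(\tfrac12+\alpha)F,\qquad mF_m=-\alpha F. \label{eq:crit}
\end{equation}
Because $\arctan g_*=2g_*/(1+g_*^2)$, the point $m=u=g_*$
solves~(\ref{eq:crit}), and $F=V$ there.

To see that there is no other solution, put $\eta=1/(1+2\alpha)$ and
$v=u/2$. Equations (\ref{eq:F1}) and (\ref{eq:crit}) give
$m^2=2(1-\eta)S$. Hence $S=2(1+v^2)/(1+\eta)$, and $v$ determines $m$.
Substituting in $\cot F=(S-u^2/2)/u$ and in~(\ref{eq:F2}), we find
\[
F=\arctan v+\arctan\eta v,\qquad uF_u=\frac{(1+\eta)v}{1+\eta^2v^2}.
\]
A solution is thus a positive zero of
\[
\psi(v)=\frac{2\eta(1+\eta)v}{1+\eta^2v^2}-\arctan v-\arctan\eta v .
\]
The derivative $\psi'$ has the sign of
\[
2\eta(1-\eta^2v^2)(1+v^2)-(1+\eta v^2)(1+\eta^2v^2).
\]
This is a concave quadratic in $v^2$, with value $2\eta-1>0$ at the
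origin. So $\psi$ rises from $\psi(0)=0$ and then falls, and it has at
most one positive zero. This proves~(\ref{eq:b3}). It also shows that
$\sup F/V<1$ outside any neighborhood of $(g_*,g_*)$.

The third step is to modify the clock so that the effect of a kick can
be bounded without knowing $u$. Set
\[
\mu=\alpha c/\sqrt g .
\]
For $u\ge0$, let $W(m,\cdot)$ be the lower envelope of all straight
lines \textit{of slope at least $\mu$} that lie above $F(m,\cdot)$ on
$[0,\infty)$. Extend $W$ as an odd function of $u$. We claim that along
the flow
\begin{equation}
\dot W\le-2\quad\text{almost everywhere.} \label{eq:lyap}
\end{equation}
By the symmetry $(t,u)\to(-t,-u)$, it is enough to treat $u>0$.

Equation~(\ref{eq:F2}) shows that, as $u$ grows, $F_u$ increases while
$S^2<m^2(1+m^2/4)$ and afterwards decreases to zero. The first phase
may be empty. On the decreasing branch, $S>m^2/2$. Let
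\[
\rho(m)=\sup_{u>0}F/u\ \ge\ F_u(m,0)=1/(1+m^2/4).
\]
If $\rho\le\mu$, then $W=\mu u$ and $-\dot W=2S\mu\ge2$. If $\rho>\mu$,
let $u_0<u_1$ be the points of the decreasing branch at which
$F_u=\rho$ and $F_u=\mu$. Then
\[
W=\begin{cases}
\rho(m)\,u, & u\le u_0,\\
F(m,u), & u_0\le u\le u_1,\\
F(m,u_1)+\mu(u-u_1), & u\ge u_1 .
\end{cases}
\]
The function $W$ is locally Lipschitz, since $|F_m|\le1/2$. Almost
everywhere on an orbit, its derivative is that of the formula in force.
Both $\rho$ and $F(m,u_1)-\mu u_1$ are maxima over $u$, so they are
differentiated in $m$ with the maximizer held fixed.

On the middle piece, $-\dot W=2$. On the first piece,
$-\dot W=2S\rho+mu^2F_m(m,u_0)/u_0$. This is affine in $u^2$, is at
least $2$ at $u=0$, and equals $2$ at $u_0$ by~(\ref{eq:F1}). On the
last piece, $-\dot W=2S\mu+muF_m(m,u_1)$. This equals $2$ at $u_1$, and
its $u$-derivative is $\mu[u-m^2u_1/2S(m,u_1)]>0$. This
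proves~(\ref{eq:lyap}).

The slope $W_u$ is even in $u$, nonincreasing in $|u|$, and at least
$\mu$. A kick of size $2y$ therefore raises $W$ by at most
$2\Phi(m,y)$, where $\Phi=W(m,y)$ for $y\ge0$ and $\Phi=\mu y$ for
$y<0$. For a shortcut $ij$, write
\[
\phi_i=\frac{\Phi(m_i,y_{ij})}{c\sqrt g},\qquad
\phi_j=\frac{\Phi(m_j,y_{ji})}{c\sqrt g}.
\]
After one turn $W$ returns to its initial value, so~(\ref{eq:lyap})
gives
\begin{equation}
n\omega\le c\sqrt g\sum_{\rm shortcuts}(\phi_i+\phi_j). \label{eq:sum}
\end{equation}

The last step is to show that $\phi_i+\phi_j\le1$. The right-hand sides
of (\ref{eq:b1})--(\ref{eq:b3}) are concave in $u$, so each of their
tangents bounds $W$ provided its slope is at least $\mu$. The line
in~(\ref{eq:b1}) may also be steepened. Inserting~(\ref{eq:short}), we
get
\begin{align}
\phi_i&\le(1-x)\max\Big\{\alpha,\gamma\sqrt{\tfrac{z}{1-xz}}\Big\},
\label{eq:e1}\\
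\phi_i&\le\sqrt{2(1-x)}, \label{eq:e2}\\
\phi_i&\le(1-x)^{1/2-\alpha}z^\alpha
\quad\text{if } \tfrac14\le z\le2-x. \label{eq:e3}
\end{align}
For~(\ref{eq:e2}), the tangent slope is at least $c/\sqrt{2g}>\mu$.
For~(\ref{eq:e3}), it is at least
$(\frac12+\alpha)z^\alpha c/\sqrt g>\mu$, and we have used that
$(1-x)^2\le1-xz$ when $x+z\le2$. At the other end,
$\phi_j=\alpha(1-z)$ if $z\ge1$. If $z<1$, then $\phi_j$
obeys~(\ref{eq:e1}) with $x$ and $z$ exchanged. There are four cases.

(a) Suppose $x+z>2$. Then $\phi_j<-\alpha(1-x)$. Since
$\sqrt{2t}-\alpha t$ increases on $[0,1]$, (\ref{eq:e2}) gives
$\phi_i+\phi_j\le\sqrt2-\alpha<0.94$.

(b) Suppose $z<1/4$. Then (\ref{eq:e1}) gives $\phi_i\le\gamma/2$ and
$\phi_j\le\max\{\alpha,\gamma\sqrt{z(1-z)}\}=\alpha$. The sum is below
$0.99$.

(c) Suppose $1/4\le z<1$ and $\gamma^2x>\alpha^2(1-xz)$. Then the
square root is the larger term in~(\ref{eq:e1}) at both ends. Using
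$\sqrt x+\sqrt z\le1+\sqrt{xz}$,
\[
\phi_i+\phi_j\le\gamma\,
\frac{(\sqrt x+\sqrt z)(1-\sqrt{xz})}{\sqrt{1-xz}}
\le\gamma\sqrt{1-xz}.
\]
The hypotheses give $xz>0.058(1-xz)$, so the sum is below $0.98$.

(d) In all remaining cases, (\ref{eq:e3}) applies and
$\phi_j\le\alpha(1-z)$. By the concavity of $z^\alpha$,
\begin{equation}
\phi_i+\phi_j\le(1-x)^{1/2-\alpha}z^\alpha+\alpha(1-z)\le1.
\label{eq:d}
\end{equation}

Together with~(\ref{eq:sum}), this proves~(\ref{eq:key}), i.e.,
$(cs)^4\ge D^2\omega^4\sin^2\omega$. Now
$\omega^2\ge4\tau(1+\tau/3)$, and $(1+\tau/3)^2(1-\tau)\ge1-\tau/2$ for
$\tau\le1/4$. Hence
\begin{equation}
D^2\omega^4\sin^2\omega\ge\frac{\theta^3}{D}\Big(1-\frac\tau2\Big)
=\frac{24\Gamma^3}{\beta^3}\,\frac{1-\tau/2}{1-K^{-2}}.
\label{eq:final}
\end{equation}
By~(\ref{eq:tau}) the last fraction exceeds one, and (i) follows.

What does a network look like if it nearly attains the bound? Suppose
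that $\beta\to\infty$ and $s\sim A\beta^{-3/4}$. By (\ref{eq:sum}) and
(\ref{eq:final}), the average of $\phi_i+\phi_j$ tends to one. So,
apart from a vanishing fraction, the shortcuts fall under case (d) with
$\phi_i+\phi_j\to1$. For these, (\ref{eq:d}) forces $x\to0$ and
$z\to1$, and therefore
\[
m_i/g\to1,\qquad m_j/g\to\infty .
\]
If $g$ stayed away from $g_*$ along a subsequence, we would have
$F(m_i,\cdot)\le(1-\epsilon)V(m_i,\cdot)$ for some small fixed
$\epsilon>0$. The tangent of this smaller majorant at $y_{ij}$ still
has slope above $\mu$. It would give
$\phi_i+\phi_j\le1-\epsilon+o(1)$, a contradiction. Thus $g\to g_*$.
Since $\tau\to0$ and
\begin{equation}
g^{-2}=D\theta(1-\tau)=\frac{\Gamma K^2(K^2-1)(1-\tau)}{24\beta},
\label{eq:gk}
\end{equation}
this means $k\sim B\beta^{1/4}$, which is the necessity in~(ii).

It also follows that $\omega/s\to\ell_*$. Now test the minimum that
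defines $m_j$ with a tent function of height one and half-width
$\lfloor\delta/s\rfloor$ on the lifted ring through $j$. If $J$
shortcut ends lie under the tent, we get
$m_j\le2/(\delta\ell_*)+o(1)+gJ$. As $m_j\to\infty$, so does $J$. This
proves~(iii).

These equality conditions suggest the construction. We join evenly
spaced nodes (terminals) to hubs, a pattern that also appears in the
minimization of path length~\cite{smallest} and in the two-star graphs
of~\cite{PS}. Here the hubs must be small compared with $k$, so as not
to raise $\theta_{\max}$. There are then many of them, and the
assignment of terminals to hubs has to prevent slow modes among the
hubs themselves.

Let $k\sim B\beta^{1/4}$, fix $0<\delta<1/2$, and now put
$\theta=(1+2\delta)\Gamma K/\beta$. Define $\omega$ and $g$
by~(\ref{eq:g}). As in~(\ref{eq:gk}), $g\to g_*/\sqrt{1+2\delta}$. Fix
$\ell\in(0,\pi/2)$ and $g_0$ with
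\[
\tan\ell<g_0<g_*/\sqrt{1+2\delta},
\]
and put $h=\lfloor\ell/\omega\rfloor$, which is of order $k^3$. We use
two further integers, an even $d\ge4$ and $r\ge1$, that will depend
only on $\ell$ and $g_0$.

By Friedman's theorem~\cite{Friedman}, for every large $n_h$ there is a
$d$-regular graph $X$ on $n_h$ vertices whose random-walk matrix has
all nontrivial eigenvalues of modulus at most $\epsilon_d=2/\sqrt d$.
We take $d>4$, so that $X$ is connected, and
$n_h=\lceil n/(hd^r)\rceil$. Form the digraph whose vertices are the
$(r-1)$-step walks of $X$ and whose arcs are its $r$-step walks. It is
strongly connected and balanced. As for de Bruijn
sequences~\cite{dB}, an Euler circuit gives a closed walk in $X$, of
length $N=n_hd^r$, that contains every $r$-step walk exactly once.

Place $N$ terminals around the ring as evenly as possible, so that all
gaps are at most $h$. For each vertex of $X$, choose as its hub a
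middle node of a different gap. Join the $j$th terminal to the hub of
the $j$th vertex of the closed walk. Since the gaps are much longer
than $k$, these are new edges. They form disjoint stars with $d^r$
leaves, so $\|G^s\|=d^r+1$, and $s\to1/h$ as $n\to\infty$.

We first show that $\theta_1(M)\ge\theta$ for large $\beta$. Given a
function on the ring, let $f\in\mathbb R^N$ list its values at the
terminals. Let $U$ be the cyclic shift on $\mathbb R^N$, and let $P$ be
the projection that averages over terminals with the same hub. Whatever
the values at the hubs, the shortcuts contribute at least
$g_0\|f-Pf\|^2$ to $Q$. A gap of $h'\le h$ edges contributes at least
$q_{h'\omega}(f_j,f_{j+1})$. This is at least $q_\ell(f_j,f_{j+1})$,
because
\[
q_\ell(f_j,f_{j+1})=\frac{(f_j-f_{j+1})^2}{\sin\ell}
-(f_j^2+f_{j+1}^2)\tan\frac\ell2
\]
decreases in $\ell$ on $(0,\pi/2]$. With $w=g_0\sin\ell$ and
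$E=2\cos\ell+w$, we obtain
\begin{equation}
Q\sin\ell\ge\langle f,(Z-wP)f\rangle,\quad Z=E-U-U^{-1}. \label{eq:Z}
\end{equation}
The condition $g_0>\tan\ell$ says precisely that $E^2-4>w^2$. In
particular $Z$ is positive definite, and
\[
Z^{-1}=\frac1{\sqrt{E^2-4}}\sum_{t\in\mathbb Z}\lambda^{|t|}U^t,
\]
where $\lambda+1/\lambda=E$ and $0<\lambda<1$.

By the choice of the closed walk, for $|t|\le r$ the operator $PU^tP$
acts on the range of $P$ as $|t|$ steps of the random walk on $X$. The
vectors of zero sum are preserved by $P$ and $U$, and on them
\[
w\|PZ^{-1}P\|\le\frac{w}{\sqrt{E^2-4}}
\Big[1+\frac{2(\epsilon_d+\lambda^r)}{1-\lambda}\Big].
\]
Choose $d$ and $r$ so large that the right-hand side is below one. Then
$Z\succeq wP$ on these vectors. By~(\ref{eq:Z}), $Q\ge0$ on a subspace
of codimension one, so $\theta_1(M)\ge\theta$.

It remains to return from $M$ to $G$. Split a zero-sum function $f$ on
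the ring as $f_<+f_>$, according to whether the frequency satisfies
$|\xi|\le\delta/k$ or not. For the low frequencies,
(\ref{eq:symbol}) gives
$\theta^0(\xi)\ge(1-\delta)\,4D\sin^2(\xi/2)$. For the high
frequencies, it gives $\theta^0(\xi)\ge\delta^2k/8$: use
$\theta^0\ge4D\xi^2/\pi^2$ when $|\xi|\le\pi/k$, and $\theta^0\ge K-k$
otherwise. By the Cauchy--Schwarz inequality,
\[
\langle f,G^sf\rangle\ge(1-\delta)\langle f_<,G^sf_<\rangle
-\delta^{-1}\|G^s\|\,\|f_>\|^2 .
\]
Adding the lattice term, we get
\[
\langle f,Gf\rangle\ge(1-\delta)\theta\|f_<\|^2
+\Big(\frac{\delta^2k}8-\frac{d^r+1}\delta\Big)\|f_>\|^2 .
\]
As $\beta\to\infty$, we have $k\to\infty$ and $\theta\to0$, so
eventually $\theta_1\ge(1-\delta)\theta$. On the other hand,
$\theta_{\max}\le\Gamma K+d^r+2$ by~(\ref{eq:top}). Since
$(1-\delta)(1+2\delta)>1$, condition~(\ref{eq:sync}) holds for large
$\beta$ and all large $n$. Thus $s_{\min}\le1/h\sim\omega/\ell$, where
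$\omega\sim\sqrt{\theta/D}\sim\sqrt{1+2\delta}\;\ell_*A\beta^{-3/4}$.
Letting $\delta\to0$ and $\ell\to\ell_*$ completes the proof of~(ii).

How much of this cost is due to the $k$-cycle and its equal weights?
Divide the nodes into modules of size $o(n)$, allow any wiring and any
positive weights, and count as shortcuts only the $ns$ edges between
modules. For $\beta\ge7$, the least limiting value $s_{\rm free}$
compatible with~(\ref{eq:sync}) satisfies
\begin{equation}
\frac{4\beta}{(\beta+1)^2}\le s_{\rm free}\le\frac{4(\beta-1)}{\beta^2}.
\label{eq:free}
\end{equation}
For the R\"ossler system, this places $s_{\rm free}$ between $0.100$
and $0.103$.

The lower bound is in the spirit of Haemers' separation
inequality~\cite{Haemers}. The operator
$(G-\theta_1)(\theta_{\max}-G)$ is nonnegative on zero-sum vectors.
Apply it to the centered indicator of a module $\Omega$ whose outgoing
edges have weights $w_e$. Since $\|G1_\Omega\|^2\ge2\sum w_e^2$,
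\[
\theta_1\theta_{\max}|\Omega|\Big(1-\frac{|\Omega|}n\Big)
\le\sum_e\big[(\theta_1+\theta_{\max})w_e-2w_e^2\big].
\]
Each summand is at most $(\theta_1+\theta_{\max})^2/8$, and summing
over the modules gives the bound.

For the upper bound, take cliques of $n_0\ge d$ nodes with edge weight
$1/(2n_0)$. Connect them along the edges of $X$ by disjoint shortcuts
of weight $1/4$, so that $s=d/(2n_0)$. Then $G=(1-P+\Pi)/2\preceq1$,
where $P$ now averages over modules and $\Pi$ projects onto the
differences across shortcuts. On zero-sum vectors,
$P\Pi P\succeq s'P$ with $s'=(1-\epsilon_d)s$. The operator $(P-\Pi)^2$
commutes with $P$ and equals $P-P\Pi P$ on its range. An eigenvector of
$P-\Pi$ with a positive eigenvalue is not annihilated by $P$, so that
eigenvalue is at most $\sqrt{1-s'}$. Hence
$\theta_1\ge(1-\sqrt{1-s'})/2$, which exceeds $1/\beta$ when
$s'>4(\beta-1)/\beta^2$. For $\beta\ge7$ this threshold is below $1/2$,
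and large $d$ and $n_0$ give~(\ref{eq:free}).

An optimal range is thus present even when the shortcuts are chosen as
well as possible. If the range is too short, the ring is too soft to
spread the effect of a shortcut. If it is too long, the lattice itself
raises $\theta_{\max}$. Two questions remain. Our lower bound holds for
every $\beta\ge5$, but we have shown it to be sharp only as
$\beta\to\infty$, so the exact minimum for a given oscillator is still
unknown. Also, the planar flow~(\ref{eq:flow}) is special to rings, and
lattices of higher dimension will need a different argument.

\begin{thebibliography}{99}
\bibitem{WS} D. J. Watts and S. H. Strogatz, Nature \textbf{393}, 440
(1998).
\bibitem{BP} M. Barahona and L. M. Pecora, Phys. Rev. Lett.
\textbf{89}, 054101 (2002); arXiv:nlin/0112023.
\bibitem{PC} L. M. Pecora and T. L. Carroll, Phys. Rev. Lett.
\textbf{80}, 2109 (1998).
\bibitem{NMLH} T. Nishikawa, A. E. Motter, Y.-C. Lai, and F. C.
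Hoppensteadt, Phys. Rev. Lett. \textbf{91}, 014101 (2003).
\bibitem{DHM} L. Donetti, P. I. Hurtado, and M. A. Mu\~noz, Phys. Rev.
Lett. \textbf{95}, 188701 (2005).
\bibitem{MTWZ} J. Ma, Q. Tang, Y. Wang, and Z. Zheng,
arXiv:2604.17907.
\bibitem{GB} A. Ghosh and S. Boyd, in \textit{Proc. 45th IEEE
Conference on Decision and Control} (2006), p.~6605.
\bibitem{KMST} A. Kolla, Y. Makarychev, A. Saberi, and S.-H. Teng, in
\textit{Proc. 42nd ACM Symposium on Theory of Computing} (2010), p.~57.
\bibitem{YB} P. Yalamanchili and A. Bhaskara, arXiv:2612.09517.
\bibitem{PS} J. P\'erez and J. Shen, arXiv:2612.13631.
\bibitem{HLW} S. Hoory, N. Linial, and A. Wigderson, Bull. Amer. Math.
Soc. \textbf{43}, 439 (2006).
\bibitem{AAT} R. Abou-Chacra, P. W. Anderson, and D. J. Thouless,
J. Phys. C \textbf{6}, 1734 (1973).
\bibitem{smallest} T. Nishikawa, A. E. Motter, Y.-C. Lai, and F. C.
Hoppensteadt, Phys. Rev. E \textbf{66}, 046139 (2002).
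\bibitem{Friedman} J. Friedman, Mem. Amer. Math. Soc. \textbf{195},
No.~910 (2008).
\bibitem{dB} N. G. de Bruijn, Proc. K. Ned. Akad. Wet. \textbf{49}, 758
(1946).
\bibitem{Haemers} W. H. Haemers, Linear Algebra Appl.
\textbf{226--228}, 593 (1995).
\end{thebibliography}

\end{document}
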